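\documentclass[a4paper,11pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Padj}{\mathrm{Padj}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\Jst}{J_{\mathrm{st}}}
\renewcommand{\O}{\mathrm{O}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{ex}{Example}

\title[The Faddeev-LeVerrier algorithm for the Pfaffian]{A short derivation of the Faddeev-LeVerrier algorithm for the Pfaffian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of B\"ar's recursion for the Pfaffian of a skew-symmetric matrix of even size over a commutative $\Q$-algebra.
Every iterate is written down as a coefficient in a product of $2$-forms, and the recursion then follows from one application of the Leibniz rule.
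The proof starts from the definition of the Pfaffian.
It uses no determinants, no Laplace expansion, no Jacobi formula and no density argument.
\end{abstract}

\maketitle

\section{Introduction}

The Pfaffian of a skew-symmetric matrix $A$ of size $n=2m$ is a sum of $(n-1)!!$ terms, far too many to be added up one by one.
Elimination methods are fast, but they divide by matrix entries, and in a general commutative ring this is not possible.

B\"ar \cite{Baer} showed that a variant of the Faddeev-LeVerrier algorithm solves the problem over every commutative $\Q$-algebra.
Let $J$ be the standard symplectic matrix, put $N_1=-J$, and iterate
\begin{equation}
c_k=\tfrac1{2k}\tr(AN_k),\qquad N_{k+1}=JAN_k-c_kJ.
\label{eq:algorithm}
\end{equation}
Then the $c_k$ are the coefficients of the polynomial $\pf(tJ+A)$.
In particular, $c_m=\pf(A)$.
Moreover, $N_m$ is the Pfaffian analogue of the adjugate of $A$.
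The cost is $\O(n^{\beta+1})$ if two $n\times n$-matrices can be multiplied at cost $\O(n^\beta)$.

The proof is longer than such a simple algorithm would suggest.
In \cite{Baer} one first establishes a Laplace expansion for the Pfaffian, then an adjugate formula, then the relation with the usual adjugate, and finally a Pfaffian version of Jacobi's formula.
These steps draw on Cayley's theorem $\pf(A)^2=\det(A)$, on the transformation law of the Pfaffian, on Jacobi's formula for determinants and on two density arguments.
A remark of Grinberg recorded in \cite{Baer} says that the Pfaffian Jacobi formula can also be checked directly.

The shortest alternative known to us is to quote Cayley's theorem and to take the square root of the power series identity $\det=\exp\circ\,\tr\circ\log$, see Krivoruchenko \cite{Krivo} and, more recently, \cite[App.~B.2]{CDS}.
This gives the scalars $c_k$, while the identification of $N_m$ still needs the adjugate formula.
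It also moves the work into Cayley's theorem which, granted the power series identity, is equivalent to the statement about the $c_k$ (see Section~\ref{sec:remarks}).
Krivoruchenko has a second proof of his trace formula for the Pfaffian which counts the contractions of two Levi-Civita symbols according to their cycle type.

We show that none of this is needed.
If $\alpha$ and $\omega$ are the $2$-forms of $A$ and $J$, then $c_k$ is the coefficient of the form
$$
\frac{\alpha^k}{k!}\cdot\frac{\omega^{m-k}}{(m-k)!}
$$
of top degree, and the entries of $N_k$ are the coefficients of the same form with $\alpha^k/k!$ replaced by $\alpha^{k-1}/(k-1)!$.
The first equation in \eqref{eq:algorithm} then says that $\alpha\cdot\alpha^{k-1}=\alpha^k$, and the second one is the Leibniz rule.
In Section~\ref{sec:Pfaff} we translate the definitions into the language of forms, and in Section~\ref{sec:FL} we carry out these two computations.
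They work for every invertible skew-symmetric $J$.
The operations are counted in Section~\ref{sec:cost}.

The algorithm is B\"ar's and the tools are classical; our contribution is the derivation.
The description of Pfaffians by $2$-forms and the differentiation rules belong to the standard Grassmann calculus, see \cite{Berezin} and \cite[App.~A]{CSS}.
For determinants, exterior products have been used in a similar way by Greub \cite{Greub}, Winitzki \cite{Winitzki} and Labbi \cite{Labbi}.
Closest to our argument is \cite[Sec.~2]{Labbi}, where the coefficients of the characteristic polynomial and of the adjugate are written as products of double forms.
Proposition~2.5 there is the determinantal counterpart of our trace computation, whereas the matrix recursion is deduced from the Laplace expansion.
Closed formulas for the iterates are also the basis of Prze\'zdziecki's proof \cite{Prz} of a different algorithm for the Pfaffian, which needs no divisions at all.

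\section{The Pfaffian and $2$-forms}
\label{sec:Pfaff}

Unless stated otherwise, $R$ is a commutative $\Q$-algebra and $n=2m\ge2$.
We write $\Skew(n,R)$ for the set of skew-symmetric $n\times n$-matrices over $R$.

\subsection{Definitions}
For $B=(b_{ij})\in\Skew(n,R)$ one sets
$$
\pf(B)=\sum \sign(i_1,j_1,\ldots,i_m,j_m)\, b_{i_1j_1}\cdots b_{i_mj_m},
$$
with one summand for each partition of $\{1,\ldots,n\}$ into pairs $\{i_r<j_r\}$.
The empty matrix has Pfaffian $1$.
As in \cite{Baer}, the \emph{Pfaff-adjugate} $\Padj(B)$ is the skew-symmetric matrix with
$$
\Padj(B)_{ij}=(-1)^{i+j}\,\pf(B\langle i,j\rangle)\quad\mbox{ for } i<j,
$$
where $B\langle i,j\rangle$ is $B$ without the rows and columns $i$ and $j$.
The standard symplectic matrix $\Jst$ is block diagonal with $m$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
It satisfies $\pf(\Jst)=1$ and $\Jst^{-1}=-\Jst$.

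\subsection{Translation into the exterior algebra}
We work in the exterior algebra of $R^n$ with generators $e_1,\ldots,e_n$ and omit the wedge sign.
Put $E=e_1\cdots e_n$ and let $\int x\in R$ be the coefficient of $E$ in a form $x$.
The \emph{$2$-form of} $B$ is
$$
\gamma=\sum_{i<j}b_{ij}\,e_ie_j=\tfrac12\sum_{i,j}b_{ij}\,e_ie_j.
$$
It commutes with all forms.
We write $\gamma^{(k)}=\gamma^k/k!$ for $k\ge0$ and $\gamma^{(k)}=0$ for $k<0$.

\begin{lemma}\label{lem:forms}
We have $\pf(B)=\int\gamma^{(m)}$ and $\Padj(B)_{ij}=\int e_je_i\,\gamma^{(m-1)}$.
\end{lemma}

\begin{proof}
The summands $b_{pq}e_pe_q$, $p<q$, of $\gamma$ commute and square to zero.
Hence $\gamma^{(r)}$ is the sum of their products over all sets of $r$ disjoint pairs.
For $r=m$, sorting the generators in each product gives the definition of $\pf(B)$.
Likewise, for $i<j$,
$$
e_je_i\,\gamma^{(m-1)}=\pf(B\langle i,j\rangle)\,e_je_i\prod_{l\ne i,j}e_l=(-1)^{i+j}\,\pf(B\langle i,j\rangle)\,E,
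$$
where the product is taken in increasing order and we have moved $e_i$ past $i-1$ factors and then $e_j$ past $j-1$ factors.
This suffices because both sides of the second formula are skew-symmetric in $i$ and $j$.
\end{proof}

Let $\partial_i$ be the usual interior product, i.e.\ the $R$-linear map with $\partial_ie_j=\delta_{ij}$ which obeys the Leibniz rule $\partial_i(xy)=(\partial_ix)y+(-1)^{\deg x}x\,\partial_iy$.
Then, for all integers $k$,
\begin{equation}
\partial_i\gamma^{(k)}=(\partial_i\gamma)\,\gamma^{(k-1)}=\sum_l b_{il}\,e_l\,\gamma^{(k-1)}.
\label{eq:dgamma}
\end{equation}
Since $\partial_iE$ is $(-1)^{i-1}$ times the product of the generators other than $e_i$, we also have
\begin{equation}
e_j\,\partial_iE=\delta_{ij}\,E.
\label{eq:dE}
\end{equation}

\section{The Faddeev-LeVerrier recursion}
\label{sec:FL}

\subsection{Derivation of the recursion}
Given $A=(a_{ij})$ and $J=(J_{ij})$ in $\Skew(n,R)$, we \emph{define} scalars $c_k$ and matrices $N_k$ by
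$$
\pf(tJ+A)=\sum_{k=0}^m c_k\,t^{m-k},\qquad \Padj(tJ+A)=\sum_{k=1}^m N_k\,t^{m-k},
$$
and we let them be zero for all other $k$.
Setting $t=0$ shows that $c_m=\pf(A)$ and $N_m=\Padj(A)$.

\begin{thm}[B\"ar \cite{Baer} for $J^2=-I$]\label{thm:main}
Let $R$ be a commutative $\Q$-algebra and let $A,J\in\Skew(2m,R)$ with $J$ invertible.
Then $N_1=\pf(J)\,J^{-1}$ and, for all $k\ge1$,
$$
c_k=\tfrac1{2k}\tr(AN_k),\qquad N_{k+1}=J^{-1}(c_kI-AN_k).
$$
\end{thm}

\begin{proof}
Let $\alpha$ and $\omega$ be the $2$-forms of $A$ and $J$ and put $\psi_k=\alpha^{(k-1)}\omega^{(m-k)}$.
Lemma~\ref{lem:forms} over $R[t]$ and the binomial formula for $t\omega+\alpha$ give, for all $k\ge 0$,
\begin{equation}
c_k\,E=\alpha^{(k)}\omega^{(m-k)},\qquad (N_k)_{ij}=\int e_je_i\,\psi_k.
\label{eq:closed}
\end{equation}
Therefore
\begin{equation}
\tr(AN_k)=\sum_{i,j}a_{ij}\int e_ie_j\,\psi_k=2\int\alpha\,\psi_k=2k\,c_k.
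\label{eq:trace}
\end{equation}
Next we apply $\partial_i$ to the first equation in \eqref{eq:closed}.
The Leibniz rule and \eqref{eq:dgamma} yield
$$
c_k\,\partial_iE=\sum_l\big(a_{il}\,e_l\,\psi_k+J_{il}\,e_l\,\psi_{k+1}\big).
$$
Multiply by $e_j$ from the left and take the coefficient of $E$.
By \eqref{eq:dE} and \eqref{eq:closed}, the result is the $(i,j)$-entry of
\begin{equation}
c_k\,I=AN_k+JN_{k+1}.
\label{eq:step}
\end{equation}
For $k=0$ this reads $\pf(J)\,I=JN_1$.
For $k\ge1$, equations \eqref{eq:trace} and \eqref{eq:step} are the asserted recursion.
\end{proof}

\subsection{The algorithm}
If $J^2=-I$, then $J^{-1}=-J$ and the theorem gives \eqref{eq:algorithm} with initial value $N_1=-\pf(J)J$.
For $J=\Jst$ this is $N_1=-J$.
Thus $m$ passes through \eqref{eq:algorithm} produce all coefficients of $\pf(tJ+A)$ and of $\Padj(tJ+A)$, among them $\pf(A)$ and $\Padj(A)$.

\begin{ex}
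Let $n=4$ and $J=\Jst$.
The first pass gives $c_1=a_{12}+a_{34}$ and
$$
N_2=-JAJ-c_1J=
\begin{pmatrix}
0&-a_{34}&a_{24}&-a_{23}\\
a_{34}&0&-a_{14}&a_{13}\\
-a_{24}&a_{14}&0&-a_{12}\\
a_{23}&-a_{13}&a_{12}&0
\end{pmatrix}.
$$
The second one gives $c_2=\frac14\tr(AN_2)=a_{12}a_{34}-a_{13}a_{24}+a_{14}a_{23}$.
\end{ex}

The adjugate formula, which is an ingredient of the proof in \cite{Baer}, is now a by-product.

\begin{cor}
For $A\in\Skew(n,R)$ we have $A\cdot\Padj(A)=\pf(A)\,I$.
If $A$ is invertible, then $\pf(A)$ is a unit and $A^{-1}=c_m^{-1}N_m$.
\end{cor}

\begin{proof}
The first claim is \eqref{eq:step} for $k=m$.
If $A$ is invertible, apply Theorem~\ref{thm:main} to the pencil $tA+\Jst$.
The recursion starts with $\pf(A)A^{-1}$ and each step is $R$-linear.
Hence its output $\pf(\Jst)=1$ is a multiple of $\pf(A)$.
The formula for $A^{-1}$ now follows from the first claim.
\end{proof}

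\subsection{Remarks}
\label{sec:remarks}
Nothing in this subsection was used above.

The algorithm also runs over every torsion-free commutative ring $R$.
Indeed, the $c_k$ and the entries of the $N_k$ are integer polynomials in the entries of $A$ and $J$, so they lie in $R$.
Theorem~\ref{thm:main} for $\Q\otimes_\Z R\supset R$ shows that all divisions by $2k$ are exact.

Put $X=-J^{-1}A$.
Induction on \eqref{eq:step} gives $N_k=\sum_{r=1}^kc_{k-r}X^{r-1}J^{-1}$.
For $k=m+1$ this is the Cayley-Hamilton type identity $\sum_{r=0}^m c_{m-r}X^r=0$, and inserting it into \eqref{eq:trace} we obtain the Newton type identities
\begin{equation}
2k\,c_k=-\sum_{r=1}^kc_{k-r}\,\tr(X^r)\quad\mbox{ for all }k\ge1.
\label{eq:Newton}
\end{equation}
Both are known, compare \cite{Krivo}.

Finally, let $J=\Jst$ and $q(s)=\sum_kc_ks^k=\pf(J+sA)$.
Then \eqref{eq:Newton} says that the logarithmic derivative of $q^2$ is $-\sum_{r\ge1}\tr(X^r)s^{r-1}$.
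By $\det=\exp\circ\,\tr\circ\log$, this series is also the logarithmic derivative of $\det(I-sX)=\det(J+sA)$.
Since the constant terms agree, \eqref{eq:Newton} is equivalent to $\pf(J+sA)^2=\det(J+sA)$.
The coefficient of $s^n$ in this equation is Cayley's theorem.
Read backwards, this is the square root argument mentioned in the introduction.

\section{Computational cost}
\label{sec:cost}

Suppose that $n\times n$-matrices over $R$ can be multiplied with $\O(n^\beta)$ operations, where $\beta\ge2$.
One may take $\beta=3$, or some $\beta<2.37286$ by \cite{Alman}.
Let $J=\Jst$.
Multiplication by $J$ is a signed permutation of the rows.
Hence a pass through \eqref{eq:algorithm} consists of one matrix product, $\O(n^2)$ further ring operations and one division by the integer $2k$.
The $m$ passes together cost $\O(n^{\beta+1})$, and no division by a matrix entry occurs.
For any other invertible skew-symmetric $J$ the same bound holds once $\pf(J)$ and $J^{-1}$ are given, with two products per pass.

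If only the $c_k$ are wanted, one can use the device of Preparata and Sarwate \cite{PS}, as pointed out in the note added in proof to \cite{Baer}.
With $h=\lceil\sqrt m\,\rceil$, compute $X^p$ and $X^{ph}$ for $0\le p\le h$.
Each $X^r$ with $r\le m$ is a product of two of these matrices, so its trace costs $\O(n^2)$.
Then \eqref{eq:Newton} yields $c_1,\ldots,c_m$ at a total cost of $\O(n^{\beta+1/2}+n^3)$.

\end{document}
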